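\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\To}{\rightrightarrows}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Open problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

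\title{\sffamily The Fitzpatrick constraint qualification suffices for\\
sums of linear relations and subdifferentials\\
exactly in quasi-reflexive spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ be a maximally monotone linear relation and let $f$ be a proper
lower semicontinuous convex function on a Banach space $X$. In 2010, Yao
proved that $A+\partial f$ is maximally monotone under Rockafellar's
constraint qualification. He asked whether it is enough that the projected
domains of the two Fitzpatrick functions have an absorbing difference.

We settle this problem in every Banach space: the answer is affirmative if
and only if $\dim X^{**}/X<\infty$. In that case the sum is also of type
(FPV). Every other Banach space carries a counterexample in which $f$ is the
indicator function of a closed convex cone, and another in which
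$A+\partial f$ has empty graph. In $c_0$, both summands can be linear
relations.
\end{abstract}

\section{Introduction}

In what follows, $X$ denotes a real Banach space with closed unit ball $B_X$,
dual $X^*$ and pairing $\scal{\cdot}{\cdot}$. We regard $X$ as a subspace of
$X^{**}$, and call $X$ \emph{quasi-reflexive} if $X^{**}/X$ is
finite-dimensional. The graph and the domain of $T\colon X\To X^*$ are written
$\gra T$ and $\dom T$. A pair $(x,x^*)$ is \emph{monotonically related} to
$S\subseteq X\times X^*$ when $\scal{x-y}{x^*-y^*}\geq0$ for all
$(y,y^*)\in S$. The operator $T$ is \emph{monotone} if each point of $\gra T$
is monotonically related to $\gra T$, and \emph{maximally monotone} if in
addition no other point is. It is a \emph{linear relation} if its graph is a
linear subspace. A maximally monotone $T$ is \emph{of type (FPV)} if, whenever
an open convex set $U$ meets $\dom T$, every point of $U\times X^*$ that is
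monotonically related to $\gra T\cap(U\times X^*)$ belongs to $\gra T$.

We write $\Gamma(X)$ for the set of proper lower semicontinuous convex
functions $f\colon X\to\RX$, and $f^*$ and $\partial f$ for the conjugate and
the subdifferential of $f$. A nonempty closed convex set $C$ has indicator
function $\iota_C$ and normal cone operator $N_C=\partial\iota_C$. The
annihilator of $S\subseteq X$ in $X^*$ is $S^\perp$, the projection of
$X\times X^*$ onto $X$ is $P_X$, and $\NN=\{1,2,\ldots\}$. For a maximally
monotone $T$, the \emph{Fitzpatrick function} and its projected domain are
\[
F_T(x,x^*)=\sup_{(a,a^*)\in\gra T}
\big(\scal{x}{a^*}+\scal{a}{x^*}-\scal{a}{a^*}\big),
\qquad D_T=P_X(\dom F_T).
\]
The set $D_T$ is convex and contains $\dom T$.

Rockafellar \cite{Rock70} showed that two maximally monotone operators $A,B$
on a reflexive space have a maximally monotone sum if
$\dom A\cap\inte\dom B\neq\varnothing$. In reflexive spaces it is even enough
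that $D_A-D_B$ be absorbing; see Simons and Z\u{a}linescu \cite{SZ}. This
weaker condition also suffices in an arbitrary Banach space when both operators
are of type (NI) \cite{MAS,VZ}. Without assumptions on the space or the
operators, Rockafellar's theorem is false, as Yang \cite{Yang} recently
discovered; see also Bo\c{t} \cite{Bot}.

Linear relations and subdifferentials behave better. Yao \cite{Yao} proved, in
every Banach space, that $A+\partial f$ is maximally monotone if $A$ is a
maximally monotone linear relation, $f\in\Gamma(X)$ and
$\dom A\cap\inte\dom\partial f\neq\varnothing$. Borwein and Yao \cite{BY} later
replaced $\partial f$ by an arbitrary maximally monotone operator, keeping the
interiority assumption. The paper \cite{Yao} ends by asking whether
$A+\partial f$ remains maximally monotone under the \emph{Fitzpatrick
constraint qualification}
\begin{equation}\label{Q}\tag{Q}
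\bigcup_{\lambda>0}\lambda\big(D_A-D_{\partial f}\big)=X.
\end{equation}

We show that the answer depends on the space, and that it is affirmative
exactly when $X$ is quasi-reflexive. Thus it is affirmative in James' space,
although that space carries maximally monotone linear relations that are not of
type (NI) \cite{BBWY}. It is negative in $c_0$, $\ell^1$, $\ell^\infty$,
$L^1[0,1]$ and $C[0,1]$. Outside the quasi-reflexive spaces, \eqref{Q} does not
even force $\dom A$ and $\dom f$ to meet.

Section~\ref{s:aux} lists the known results that we use.
Section~\ref{s:main} contains the characterization (Theorem~\ref{t:main}), a
counterpart for individual linear relations (Corollary~\ref{c:power}), an
explicit example, and a comparison with earlier work.

\section{Auxiliary Results}\label{s:aux}

\begin{fact}[Rockafellar]\label{f:rock}
\emph{(See \cite[Theorems~3.2.8 and 2.8.7(iii)]{Zal}.)}
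Let $f\in\Gamma(X)$. Then $\partial f$ is maximally monotone. If
$g\in\Gamma(X)$ is finite and continuous at a point of $\dom f$, then
$\partial(f+g)=\partial f+\partial g$.
\end{fact}

\begin{fact}[Fitzpatrick]\label{f:fitz}
\emph{(See \cite[Corollary~3.9]{Fitz}.)}
If $T$ is maximally monotone, then $F_T(x,x^*)\geq\scal{x}{x^*}$ on
$X\times X^*$, with equality precisely on $\gra T$.
\end{fact}

\begin{fact}\label{f:dual}
\emph{(See \cite[Theorem~2.8.3]{Zal}.)}
Let $E$ be a Banach space, let $P\colon E\to X$ be bounded and linear, let
$\phi\colon E\to\RR$ be continuous and convex, and let $f\in\Gamma(X)$ satisfy
$\bigcup_{\lambda>0}\lambda(P(E)-\dom f)=X$. Then
\[
\partial(\phi+f\circ P)(g)=\partial\phi(g)+P^*\partial f(Pg),
\quad\forall g\in E.
\]
If $m=\inf(\phi+f\circ P)$ is finite, then there is $v^*\in\dom f^*$ with
\[
m=\inf_{g\in E}\big(\phi(g)+\scal{Pg}{v^*}\big)-f^*(v^*).
\]
\end{fact}

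\begin{fact}[Simons]\label{f:slope}
\emph{(See \cite[Theorem~48.6(a)]{Si2}.)}
Let $f\in\Gamma(X)$, $(x,x^*)\notin\gra\partial f$ and $\alpha>0$. Then some
$(y,y^*)\in\gra\partial f$ with $y\neq x$ and $y^*\neq x^*$ satisfies
\[
\frac{\alpha}{2}\leq\frac{\|x-y\|}{\|x^*-y^*\|}\leq2\alpha
\quad\text{and}\quad
\scal{x-y}{x^*-y^*}\leq-\tfrac12\|x-y\|\,\|x^*-y^*\|.
\]
\end{fact}

\begin{fact}[Simons and Verona--Verona]\label{f:fpv}
\emph{(See \cite[Theorem~44.1]{Si2}.)}
A maximally monotone operator $T$ is of type (FPV) provided that $T+N_C$ is
maximally monotone for each closed convex set $C$ whose interior meets
$\dom T$.
\end{fact}

Put $I=(\{0\}\cup\NN)\times\NN$. For a family $(e_{n,i})_{(n,i)\in I}$ in $X$,
write $s_{n,k}=\sum_{i=1}^k e_{n,i}$ and $s_{n,0}=0$. We call the family a
\emph{summing array} if
\[
\inf_{n,i}\|e_{n,i}\|>0,\qquad M:=\sup_{n,k}\|s_{n,k}\|<\infty,
\]
and the family is a basic sequence under some enumeration of $I$ in which
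$(n,i)$ always precedes $(n,i+1)$.

\begin{fact}[Davis--Johnson]\label{f:DJ}
\emph{(See \cite{DJ}; the formulation is that of \cite{Ost}.)}
If $X$ is not quasi-reflexive, then it contains a basic sequence
$(z_m)_{m\geq0}$, bounded away from $0$, such that
\[
\sup_{0\leq n\leq k}\Big\|\sum_{j=n}^k z_{j(j+1)/2+n}\Big\|<\infty.
\]
In particular, $X$ contains a summing array, namely
$e_{n,i}=z_{(n+i-1)(n+i)/2+n}$.
\end{fact}

\begin{fact}[Bourgain]\label{f:bourgain}
\emph{(See \cite{Bou}, and also \cite[Section~2]{AR}.)}
Suppose that no subspace of $X$ is isomorphic to $\ell^1$, and let $(x_n^*)$ be
a bounded sequence in $X^*$. Then there are integers $0=m_0<m_1<\cdots$ and
points $v_k^*\in\conv\{x_n^*\mid m_{k-1}<n\leq m_k\}$ such that $(v_k^*)$ is
weak$^*$ convergent.
\end{fact}

\begin{fact}[Grothendieck and Pietsch]\label{f:ext}
\emph{(See \cite[Theorems~1.13, 2.8 and 4.15]{DJT}.)}
If a subspace $Z$ of $X$ is isomorphic to $\ell^1$, then every bounded linear
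operator $Z\to\ell^2$ is $2$-summing, and hence has a bounded linear extension
$X\to\ell^2$.
\end{fact}

We also need a standard consequence of Ekeland's variational principle.

\begin{lemma}\label{l:ek}
Let $E$ be a Banach space, $h\in\Gamma(E)$ and $\bar g\in E$. There are
$(g_n,r_n)\in\gra\partial h$ such that $h(g_n)\to\inf h$ and
$\limsup_n\scal{g_n-\bar g}{r_n}\leq0$, and such that $\|r_n\|\to0$ if $\inf h$
is finite.
\end{lemma}

\begin{proof}
The function $h_n=h+\frac1{2n}\|\cdot-\bar g\|^2$ is bounded below, because $h$
has a continuous affine minorant. Ekeland's principle gives a point $g_n$ with
$h_n(g_n)\leq\inf h_n+\frac1n$ at which $h_n$ has a subgradient of norm at most
$\frac1n$. Put $t_n=\|g_n-\bar g\|$. By Fact~\ref{f:rock}, this subgradient is
$r_n+\frac1n j_n$, where $r_n\in\partial h(g_n)$, $\|j_n\|=t_n$ and
$\scal{g_n-\bar g}{j_n}=t_n^2$. Therefore
\[
\scal{g_n-\bar g}{r_n}\leq\frac{t_n-t_n^2}{n}\leq\frac1{4n},
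\qquad \|r_n\|\leq\frac{1+t_n}{n}.
\]
Since $\inf h_n\to\inf h$, both $h_n(g_n)$ and $h(g_n)$ tend to $\inf h$. If
this limit is finite, then $t_n^2/n\to0$, and so $\|r_n\|\to0$.
\end{proof}

\section{Main Result}\label{s:main}

For a maximally monotone $T$ and $\rho>0$, set
\[
D_T(\rho)=\menge{x\in X}{(\exists x^*\in X^*)\;
\max\{\|x\|,\|x^*\|,F_T(x,x^*)\}\leq\rho}.
\]
These convex sets increase to $D_T$. For a maximally monotone linear relation
$A$ and $u^*\in X^*$, set
\[
|u^*|_A=\sup\menge{\scal{a}{u^*}}{(a,a^*)\in\gra A,\ \|a\|\leq1,\ \|a^*\|\leq1}.
\]
We say that $A$ has \emph{property} (U) if for all $\rho,\varepsilon>0$ there
is $K>0$ such that
\begin{equation}\label{U}\tag{U}
\scal{x}{u^*}\leq\varepsilon\|u^*\|+K|u^*|_A,
\quad\forall x\in D_A(\rho),\ \forall u^*\in X^*.
\end{equation}
By separation, this says that each $D_A(\rho)$ can be approximated uniformly by
projections of bounded subsets of $\gra A$.

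\begin{theorem}\label{t:main}
The following are equivalent, where $A$ ranges over all maximally monotone
linear relations $X\To X^*$ and $f$ ranges over $\Gamma(X)$.
\begin{enumerate}
\item[\rm(i)] $X$ is quasi-reflexive.
\item[\rm(ii)] $A+\partial f$ is maximally monotone whenever \eqref{Q} holds.
\item[\rm(iii)] $A+N_C$ is maximally monotone whenever $C$ is a closed convex
cone with $D_A-C=X$.
\item[\rm(iv)] $\dom A\cap\dom f\neq\varnothing$ whenever \eqref{Q} holds.
\item[\rm(v)] $\inte(D_A-D_{\partial f})=\inte(\dom A-\dom\partial f)$ for all
$A$ and $f$.
\item[\rm(vi)] Every $A$ has property \eqref{U}.
\end{enumerate}
When these conditions hold, the sums in {\rm(ii)} are of type (FPV).
\end{theorem}

The two directions are treated in Sections~\ref{s:pos} and \ref{s:neg}, and the
proof is assembled in Section~\ref{s:proof}. We give products the maximum norm.
For $b=(x,x^*)$ and $c=(y,y^*)$ in $X\times X^*$, put
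\[
q(b)=\scal{x}{x^*},\qquad [b,c]=\scal{x}{y^*}+\scal{y}{x^*},
\]
so that $q(b+c)=q(b)+[b,c]+q(c)$.

\subsection{The affirmative case}\label{s:pos}

In this subsection $X$ is arbitrary, $A\colon X\To X^*$ is a maximally monotone
linear relation, and $f\in\Gamma(X)$. Let $G$ be the Banach space $\gra A$, and
let $P\colon G\to X$ be the restriction of $P_X$. Then
\[
|u^*|_A=\|P^*u^*\|,\qquad F_A(b)=\sup_{g\in G}\big([b,g]-q(g)\big).
\]
The quadratic form $q$ is nonnegative, hence convex, on $G$. Maximality gives
$(\dom A)^\perp\subseteq A0$. The adjoint $A^*\colon X^{**}\To X^*$ has the
closed graph
\[
\gra A^*=\menge{(x^{**},x^*)}{\scal{a}{x^*}=\scal{a^*}{x^{**}}
\ \text{for all }(a,a^*)\in G}.
\]
Quasi-reflexivity enters only through the next result.

\begin{proposition}\label{p:U}
If $X+\dom A^*$ is norm closed in $X^{**}$, then $A$ has property \eqref{U}.
In particular, this is so if $X$ is quasi-reflexive.
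\end{proposition}

\begin{proof}
The operator $R\colon\gra A^*\to X^{**}/X\colon(x^{**},x^*)\mapsto x^{**}+X$
has closed range; this is automatic if $X^{**}/X$ is finite-dimensional. Its
kernel is $\gra A^*\cap(X\times X^*)$. By the open mapping theorem, there is
$L>1$ such that every $\gamma\in\gra A^*$ is within distance
$(L-1)\|R\gamma\|$ of some point of $\ker R$.

Let $\|u^*\|=1$ and $\eta=|u^*|_A\leq1$. Extend $P^*u^*$ from $G$ to
$X\times X^*$ with the same norm. This gives $y^*\in X^*$ and
$y^{**}\in X^{**}$ with $\|y^*\|+\|y^{**}\|=\eta$ and
\[
\scal{a}{u^*}=\scal{a}{y^*}+\scal{a^*}{y^{**}},\quad\forall(a,a^*)\in G.
\]
So $\gamma=(y^{**},u^*-y^*)$ lies in $\gra A^*$, and $\|R\gamma\|\leq\eta$.
Hence there is $(y,v^*)\in\gra A^*$ with
\[
y\in X,\qquad\|y\|\leq L\eta,\qquad\|v^*-u^*\|\leq L\eta.
\]
The point $c=(-y,v^*)\in X\times X^*$ satisfies $[c,g]=0$ for all $g\in G$.

Let $x\in D_A(\rho)$, take $x^*$ as in the definition of this set, and put
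$b=(x,x^*)$. For $t>0$, Fact~\ref{f:fitz} gives
\[
q(b)+t[b,c]+t^2q(c)=q(b+tc)\leq F_A(b+tc)=F_A(b)\leq\rho.
\]
Here $q(b)\geq-\rho^2$, $[b,c]\geq\scal{x}{u^*}-2\rho L\eta$ and
$q(c)\geq-(1+L)L\eta$. Consequently
\[
\scal{x}{u^*}\leq\frac{\rho+\rho^2}{t}+\big(2\rho+t(1+L)\big)L\,|u^*|_A.
\]
The choice $t=(\rho+\rho^2)/\varepsilon$ proves \eqref{U}.
\end{proof}

\begin{proposition}\label{p:QtoAB}
If $A$ has property \eqref{U} and \eqref{Q} holds, then
$0\in\inte(\dom A-\dom f)$.
\end{proposition}

\begin{proof}
The convex sets $S(\rho)=D_A(\rho)-D_{\partial f}(\rho)$ increase with $\rho$.
By \eqref{Q}, they eventually contain $0$, and $X=\bigcup_{k\in\NN}kS(k)$. By
Baire's theorem, some $\overline{S(k)}$ has an interior point $x_0$. A positive
multiple of $-x_0$ lies in $S(\rho)$ for some $\rho\geq k$, and convexity then
gives $0\in\inte\overline{S(\rho)}$. Fix $r>0$ with
$3rB_X\subseteq\overline{S(\rho)}$.

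Let $E_K=\menge{y\in X}{\|y\|\leq K,\ f(y)\leq K}$. We claim that, for large
$K$,
\begin{equation}\label{e:level}
D_{\partial f}(\rho)\subseteq E_K+rB_X.
\end{equation}
Take $x\in D_{\partial f}(\rho)$ with an associated $x^*$, and put
$\beta=\rho+\rho^2$. Then $\scal{x-y}{x^*-y^*}\geq-\beta$ for all
$(y,y^*)\in\gra\partial f$. If $(x,x^*)\notin\gra\partial f$, apply
Fact~\ref{f:slope} with $\alpha=r^2/(4\beta)$. The resulting point satisfies
$\|x-y\|\,\|x^*-y^*\|\leq2\beta$, and therefore
\[
\|x-y\|\leq r,\qquad\|x^*-y^*\|\leq4\beta/r.
\]
If $(x,x^*)\in\gra\partial f$, these bounds hold with $(y,y^*)=(x,x^*)$. For a
fixed $p\in\dom f$ we have $f(y)\leq f(p)+\|y-p\|\,\|y^*\|$. Thus $\|y\|$ and
$f(y)$ are bounded above independently of $x$, which proves \eqref{e:level}.

Enlarge $K$ so that \eqref{U} holds with $\varepsilon=r$, and consider the
convex set $W=P(KB_G)-E_K$. By \eqref{U} and \eqref{e:level},
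\[
3r\|u^*\|\leq\sup\scal{S(\rho)}{u^*}\leq2r\|u^*\|+\sup\scal{W}{u^*},
\quad\forall u^*\in X^*.
\]
Separation yields $rB_X\subseteq\overline W$. Given $x_1\in rB_X$, choose
inductively $w_j\in W$ so that $x_{j+1}=2(x_j-w_j)\in rB_X$. Then
$\frac12x_1=\sum_{j\geq1}2^{-j}w_j$. This point belongs to $W$, because $KB_G$
and $E_K$ are bounded closed convex subsets of Banach spaces. Hence
$\frac r2B_X\subseteq W\subseteq\dom A-\dom f$.
\end{proof}

To pass from the domains to maximality, we minimize convex functions on $G$.

\begin{proposition}\label{p:AB}
Suppose that
\begin{equation}\label{e:AB}
\bigcup_{\lambda>0}\lambda(\dom A-\dom f)=X.
\end{equation}
Then $A+\partial f$ is maximally monotone and of type (FPV).
\end{proposition}

\begin{proof}
We first note that \eqref{e:AB} survives localization. Let $C$ be closed and
convex, and let $x_0\in\dom A\cap\dom f\cap\inte C$. For $a\in\dom A$,
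$p\in\dom f$ and small $t>0$,
\[
t(a-p)=\big(ta+(1-t)x_0\big)-\big(tp+(1-t)x_0\big)\in\dom A-(C\cap\dom f).
\]
So $f+\iota_C$ satisfies \eqref{e:AB}, and
$\partial(f+\iota_C)=\partial f+N_C$ by Fact~\ref{f:rock}. In view of
Fact~\ref{f:fpv}, it is therefore enough to prove maximality.

The function $f\circ P\in\Gamma(G)$ has a subgradient somewhere. By
Fact~\ref{f:dual}, there are $a_0\in\dom A$ and $w_0^*\in\partial f(a_0)$.
Replacing $f$ by $f(\cdot+a_0)-f(a_0)-w_0^*$ preserves \eqref{e:AB} and
translates $\gra(A+\partial f)$. We may thus assume that $f\geq0=f(0)$.

Let $b=(z,z^*)$ be monotonically related to $\gra(A+\partial f)$. We must show
that $z^*\in Az+\partial f(z)$. With $C=(\|z\|+1)B_X$, the point $b$ is also
monotonically related to $\gra(A+\partial f+N_C)$, and $N_C(z)=\{0\}$.
Replacing $f$ by $f+\iota_C$, we may assume that $\dom f$ is bounded.

The function $\phi(g)=q(g-b)$ is continuous, convex and differentiable on $G$.
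Our assumption on $b$ reads
\begin{equation}\label{e:H}
\phi(g)+\scal{Pg-z}{w^*}\geq0,\quad\forall g\in G,\ \forall w^*\in\partial f(Pg).
\end{equation}

\emph{Step 1: $h=\phi+f\circ P$ is bounded below.}
By \eqref{e:AB}, $p+\tau z\in\dom A$ for some $p\in\dom f$ and $\tau>0$. Put
$t=\tau/(1+\tau)$, and choose $\bar g\in G$ with $P\bar g=tz+(1-t)p$. Let
$\tilde h=\frac t2\phi+f\circ P$. If $r\in\partial\tilde h(g)$, then
$r=\frac t2\phi'(g)+P^*w^*$ with $w^*\in\partial f(Pg)$, by Fact~\ref{f:dual}.
Convexity of $\phi$, \eqref{e:H} and $f\geq0$ give
\begin{align*}
\scal{g-\bar g}{r}
&\geq\tfrac t2\big(\phi(g)-\phi(\bar g)\big)
+t\scal{Pg-z}{w^*}+(1-t)\scal{Pg-p}{w^*}\\
&\geq-\tfrac t2\phi(g)-\tfrac t2\phi(\bar g)-f(p).
\end{align*}
So $\phi$ is bounded below along the minimizing sequence that
Lemma~\ref{l:ek} provides for $\tilde h$ and $\bar g$. Since
$\tilde h\geq\frac t2\phi$, it follows that $\inf\tilde h$ is finite. By
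Fact~\ref{f:dual}, $\frac t2\phi+P^*u^*$ is bounded below for some
$u^*\in X^*$. As $\dom f$ is bounded, $\phi$ is bounded below on
$P^{-1}(\dom f)$. Hence $\inf h$ is finite.

\emph{Step 2: $z\in\dom A$.}
Let $v^*$ be given by Fact~\ref{f:dual} for $h$. For $g=(a,a^*)\in G$, set
\[
\psi(g)=\phi(g)+\scal{a-z}{v^*}=\scal{a-z}{a^*-(z^*-v^*)},
\]
and let $\mu=\inf\psi$. Then $\inf h=\mu+\scal{z}{v^*}-f^*(v^*)$. So $\mu$ is
finite, and the Fenchel--Young inequality gives $\psi-\mu\leq h-\inf h$. We
shall prove that $\mu\geq0$.

Take $(g_n,r_n)$ from Lemma~\ref{l:ek}, applied to $h$ and the point $0$, and
put $a_n=Pg_n$. Then $\varepsilon_n=\psi(g_n)-\mu\to0$. By Fact~\ref{f:dual},
\[
r_n=\psi'(g_n)+P^*d_n^*,\quad\text{where}\quad v^*+d_n^*\in\partial f(a_n).
\]
For $g\in G$ and all $s\in\RR$, we have
$0\leq\psi(g_n+sg)-\mu=\varepsilon_n+s\scal{g}{\psi'(g_n)}+s^2q(g)$. Hence
\[
\scal{g}{\psi'(g_n)}^2\leq4\varepsilon_nq(g),\quad\forall g\in G.
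\]
Moreover, $q(g_n)=2\psi(g_n)+2\psi(0)-4\psi(g_n/2)$ is bounded above. Therefore
$\|\psi'(g_n)\|\to0$ and $\scal{g_n}{\psi'(g_n)}\to0$. The properties of $r_n$
now give
\begin{equation}\label{e:dn}
\|P^*d_n^*\|\to0,\qquad\limsup_n\scal{a_n}{d_n^*}\leq0.
\end{equation}
In particular, $d_n^*\to0$ pointwise on $\dom A$. For each $p\in\dom f$, the
subgradient inequality yields
\[
\scal{p}{d_n^*}\leq f(p)+\scal{a_n}{d_n^*}+\scal{a_n-p}{v^*},
\]
and the right side is bounded above in $n$. Thus
$\sup_n\scal{x}{d_n^*}<\infty$ for every $x\in\dom f-\dom A$, and by
\eqref{e:AB} for every $x\in X$. By the uniform boundedness principle,
$(d_n^*)$ is bounded.

If $x^*\in(\dom A)^\perp$, then $(0,sx^*)\in G$ and
$\mu\leq\psi(0,sx^*)=\psi(0)-s\scal{z}{x^*}$ for all $s\in\RR$, so
$\scal{z}{x^*}=0$. This shows that $z\in\overline{\dom A}$, and hence
$\scal{z}{d_n^*}\to0$. Finally, \eqref{e:H} gives
\[
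0\leq\psi(g_n)+\scal{a_n-z}{d_n^*}.
\]
By \eqref{e:dn}, $\mu\geq0$. Since $A$ is maximally monotone,
$g_z=(z,z^*-v^*)$ belongs to $G$.

\emph{Step 3: $z^*\in Az+\partial f(z)$.}
Define $k\in\Gamma(G)$ by
\[
k(g)=\tfrac12q(g-g_z)-\scal{Pg}{v^*}+f(Pg).
\]
If $r\in\partial k(g)$, then by Fact~\ref{f:dual} there is
$w^*\in\partial f(Pg)$ such that
\[
\scal{g-g_z}{r}=q(g-g_z)+\scal{Pg-z}{w^*-v^*}=\phi(g)+\scal{Pg-z}{w^*}\geq0.
\]
Since $\partial k$ is maximally monotone,
$0\in\partial k(g_z)=P^*(\partial f(z)-v^*)$. So some $w^*\in\partial f(z)$
satisfies $v^*-w^*\in(\dom A)^\perp\subseteq A0$, and
\[
z^*=(z^*-v^*)+(v^*-w^*)+w^*\in Az+\partial f(z).\qedhere
\]
\end{proof}

\subsection{Counterexamples in all other spaces}\label{s:neg}

Given a summing array $(e_{n,i})$ in $X$, let $Z$ be its closed linear span,
and let $Y$ be the closed linear span of the row $(e_{0,n})_{n\in\NN}$. The
coordinate functionals are uniformly bounded. We extend them to
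$e_{n,i}^*\in X^*$ with the same norms, and write
\[
x_{n,i}=\scal{x}{e_{n,i}^*},\qquad x_{n,i}^*=\scal{e_{n,i}}{x^*}.
\]
If $x\in Z$, then $x_{n,i}\to0$ as $i\to\infty$.

We first construct a linear relation whose domain is very thin in the direction
of $Y$, although $D_A$ contains all of $Y$.

\begin{proposition}\label{p:A}
Let $\kappa_n=8^{-n}$. Let $\gra A$ consist of all $(x,x^*)\in Z\times X^*$ for
which there is a real sequence $(\lambda_n)$ such that, for all $n,i\in\NN$,
\begin{equation}\label{e:A}
x_{n,i}=2\kappa_n\big(\scal{s_{n,i}}{x^*}-\lambda_n\big),\qquad
x_{0,n}=2^{-n}\lambda_n,\qquad x_{0,n}^*=4^{-n}\lambda_n.
\end{equation}
Then $A$ is a maximally monotone linear relation, $A0=Z^\perp$,
$Y\subseteq D_A$, and
\begin{equation}\label{e:thin}
|x_{0,n}|\leq2^{-n}M\|x^*\|,\quad\forall(x,x^*)\in\gra A,\ \forall n\in\NN.
\end{equation}
\end{proposition}

\begin{proof}
Linearity and $A0=Z^\perp$ are immediate from \eqref{e:A}. The first equation
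in \eqref{e:A} forces $\lambda_n=\lim_i\scal{s_{n,i}}{x^*}$, and the second then
gives \eqref{e:thin}.

\emph{Step 1: an identity for the pairing.}
Let $(x,x^*)\in Z\times X^*$ be arbitrary, and put
$\sigma_{n,i}=\scal{s_{n,i}}{x^*}$. For $n,i\in\NN$, define $\lambda_n$,
$\mu_n$ and $\xi_{n,i}$ by
\begin{gather*}
x_{0,n}=2^{-n}(\lambda_n+\mu_n),\qquad x_{0,n}^*=4^{-n}(\lambda_n-\mu_n),\\
x_{n,i}=2\kappa_n(\sigma_{n,i-1}-\lambda_n+\xi_{n,i}).
\end{gather*}
Since $\sigma_{n,i}=\sigma_{n,i-1}+x_{n,i}^*$, we have
\begin{equation}\label{e:member}
(x,x^*)\in\gra A\quad\Leftrightarrow\quad
\mu_n=0\ \text{and}\ \xi_{n,i}=x_{n,i}^*\ \text{for all }n,i\in\NN.
\end{equation}
Also $x_{0,n}x_{0,n}^*=\kappa_n(\lambda_n^2-\mu_n^2)$. For $n\geq1$ and
$k\geq0$, telescoping gives
\[
\sum_{i=1}^kx_{n,i}x_{n,i}^*
=\kappa_n\Big((\sigma_{n,k}-\lambda_n)^2-\lambda_n^2
+\sum_{i=1}^k\big(\xi_{n,i}^2-(x_{n,i}^*-\xi_{n,i})^2\big)\Big).
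\]
The first $N$ indices in the enumeration of $I$ form a set
$\{(n,i)\mid i\leq k_n\}$, where each $k_n=k_n(N)$ tends to infinity with $N$.
The $N$th partial sum of the basis expansion of $x$, paired with $x^*$, equals
$\Sigma_N+\Delta_N$, where
\begin{align*}
\Sigma_N&=\sum_{n\geq1}\sum_{i=1}^{k_n}\kappa_n
\big(\xi_{n,i}^2-(x_{n,i}^*-\xi_{n,i})^2\big)-\sum_{n=1}^{k_0}\kappa_n\mu_n^2,\\
\Delta_N&=\sum_{n\geq1}\kappa_n\big((\sigma_{n,k_n}-\lambda_n)^2-\lambda_n^2\big)
+\sum_{n=1}^{k_0}\kappa_n\lambda_n^2.
\end{align*}
Suppose that
\begin{equation}\label{e:lim}
\lim_i\sigma_{n,i}=\lambda_n,\quad\forall n\in\NN.
\end{equation}
Then all $|\sigma_{n,i}|$ and $|\lambda_n|$ are at most $M\|x^*\|$, so
$\Delta_N\to0$ by dominated convergence. Thus \eqref{e:lim} implies
\begin{equation}\label{e:pair}
\scal{x}{x^*}=\lim_N\Sigma_N.
\end{equation}

\emph{Step 2: monotonicity.}
Points of $\gra A$ satisfy \eqref{e:lim}. By \eqref{e:member} and
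\eqref{e:pair},
\begin{equation}\label{e:mono}
\scal{a}{a^*}=\sum_{n,i\geq1}\kappa_n(a_{n,i}^*)^2\geq0,
\quad\forall(a,a^*)\in\gra A.
\end{equation}

\emph{Step 3: maximality.}
Let $b=(x,x^*)$ be monotonically related to $\gra A$. Since $A0=Z^\perp$, we
have $x\in Z$, and we use the notation of Step~1. For $n,i\in\NN$, the point
\[
g_{n,i}=\big(2^{-n}e_{0,n}-2\kappa_ns_{n,i-1},\;4^{-n}e_{0,n}^*+e_{n,i}^*\big)
\]
lies in $\gra A$; the sequence required in \eqref{e:A} is the $n$th unit
vector. Moreover,
\[
[b,g_{n,i}]=4^{-n}x_{0,n}+x_{n,i}+2^{-n}x_{0,n}^*-2\kappa_n\sigma_{n,i-1}
=2\kappa_n\xi_{n,i}.
\]
For a finite set $J\subseteq\NN\times\NN$, let $g=\sum_J\xi_{n,i}g_{n,i}$.
Then $[b,g]=2\sum_J\kappa_n\xi_{n,i}^2$, and
$q(g)=\sum_J\kappa_n\xi_{n,i}^2$ by \eqref{e:mono}. Since $q(b-g)\geq0$ for
every $J$,
\begin{equation}\label{e:xi}
\sum_{n,i\geq1}\kappa_n\xi_{n,i}^2\leq\scal{x}{x^*}.
\end{equation}
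In particular $\xi_{n,i}\to0$ as $i\to\infty$. Together with $x_{n,i}\to0$,
this gives \eqref{e:lim}. Hence \eqref{e:pair} applies, and it becomes
\[
\scal{x}{x^*}=\sum_{n,i\geq1}\kappa_n\xi_{n,i}^2
-\sum_{n,i\geq1}\kappa_n(x_{n,i}^*-\xi_{n,i})^2-\sum_{n\geq1}\kappa_n\mu_n^2.
\]
By \eqref{e:xi}, the last two sums vanish. So $b\in\gra A$ by \eqref{e:member}.

\emph{Step 4: $Y\subseteq D_A$.}
For $y\in Y$, the series $y^*=-\sum_n2^{-n}y_{0,n}e_{0,n}^*$ converges
absolutely in $X^*$. If $(a,a^*)\in\gra A$, then $a_{0,n}^*=2^{-n}a_{0,n}$, and
so
\[
\scal{y}{a^*}=\sum_n2^{-n}y_{0,n}a_{0,n}=-\scal{a}{y^*}.
\]
Therefore $F_A(y,y^*)=\sup_{g\in\gra A}(-q(g))=0$.
\end{proof}

The subspace $Y$ need not be complemented in $X$, or even in $Z$. The next
lemma provides a one-sided substitute for a projection onto $Y$.

\begin{lemma}\label{l:u}
Suppose that $X$ is not quasi-reflexive. Then there are a summing array in $X$
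and a weak$^*$ null sequence $(u_k^*)$ in $X^*$ such that:
\begin{enumerate}
\item[\rm(a)] $\inf_k\|u_k^*\|>0$;
\item[\rm(b)] $\scal{e_{n,i}}{u_k^*}=0$ for all $n,i,k\in\NN$;
\item[\rm(c)] for every $x\in X$ there is $y\in Y$ with
$\scal{x+y}{u_k^*}\geq0$ for all $k\in\NN$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Case 1: no subspace of $X$ is isomorphic to $\ell^1$.}
Take the array from Fact~\ref{f:DJ}. Apply Fact~\ref{f:bourgain} to
$(e_{0,n}^*)_{n\in\NN}$, let $v^*$ be the weak$^*$ limit of the resulting
sequence $(v_k^*)$, and put $u_k^*=v_k^*-v^*$. The functional $v^*$ vanishes at
every vector of the array. So (b) holds, and
\[
\scal{s_{0,m_j}}{u_k^*}=
\begin{cases}1,&\text{if }k\leq j;\\0,&\text{if }k>j.\end{cases}
\]
In particular $\|u_k^*\|\geq1/M$. Given $x\in X$, the numbers
$t_k=\sup_{j\geq k}|\scal{x}{u_j^*}|$ decrease to $0$. The series
$y=\sum_j(t_j-t_{j+1})s_{0,m_j}$ converges absolutely in $Y$, and
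$\scal{y}{u_k^*}=t_k$. This proves (c).

\emph{Case 2: $X$ contains a family $(d_{n,i})_{(n,i)\in I}$ equivalent to the
unit vector basis of $\ell^1(I)$.}
Put $d_{n,0}=0$ and $e_{n,i}=d_{n,i}-d_{n,i-1}$, so that $s_{n,k}=d_{n,k}$.
Enumerate $I$ so that each row keeps its order. The partial sum projections
then have the form $d_{n,i}\mapsto d_{n,\min\{i,k_n\}}$, and are uniformly
bounded. Hence $(e_{n,i})$ is a summing array.

Define $S\colon Z\to\ell^2$ by sending $(d_{0,i})_{i\in\NN}$ to a dense
sequence in the unit ball, and all other $d_{n,i}$ to $0$. Then $S(Y)=\ell^2$.
Extend $S$ to $X$ by Fact~\ref{f:ext}, and let $\scal{x}{u_k^*}$ be the $k$th
coordinate of $Sx$. This sequence is weak$^*$ null and satisfies (b). The open
mapping theorem gives (a). For (c), choose $y\in Y$ with $Sy=-Sx$.
\end{proof}

\begin{theorem}\label{t:neg}
Suppose that $X$ is not quasi-reflexive. Then there are a maximally monotone
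linear relation $A\colon X\To X^*$, a closed convex set $C_1$ and a closed
convex cone $C$ such that
\[
D_A-C_1=D_A-C=X,
\]
but $\dom A\cap C_1=\varnothing$ and $A+N_C$ is not maximally monotone.
\end{theorem}

\begin{proof}
Take the array and the functionals from Lemma~\ref{l:u}, and take $A$ from
Proposition~\ref{p:A}. Let
\[
C_0=\menge{x\in X}{\scal{x}{u_k^*}\geq0\ \text{for all }k},\qquad
\varepsilon_k=\frac1k+\sum_{n\geq1}2^{-n}|\scal{e_{0,n}}{u_k^*}|.
\]
By (c), $Y-C_0=X$. By dominated convergence, $\varepsilon_k\to0$. By (b) and
\eqref{e:thin},
\begin{equation}\label{e:small}
|\scal{a}{u_k^*}|\leq M\|a^*\|\,\varepsilon_k,
\quad\forall(a,a^*)\in\gra A,\ \forall k\in\NN.
\end{equation}
By (a), $\|u_k^*\|/\varepsilon_k\to\infty$. The uniform boundedness principle
therefore gives $x\in X$ with $\sup_k\scal{x}{u_k^*}/\varepsilon_k=+\infty$.
Applying (c) to $-x$, we obtain $y_0\in Y$ with
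$\sup_k\scal{y_0}{u_k^*}/\varepsilon_k=+\infty$.

Put $C_1=y_0+C_0$. Then \eqref{e:small} shows that
$\dom A\cap C_1=\varnothing$, while $D_A-C_1\supseteq Y-C_0=X$.

Next, write $e^*=e_{1,1}^*$, and consider the closed convex cone
\[
C=\menge{x\in X}{x-\scal{x}{e^*}y_0\in C_0}.
\]
For $x\in X$, (c) gives $y\in Y$ with $x-\scal{x}{e^*}y_0+y\in C_0$. Since
$e^*$ vanishes on $Y$, this means that $x+y\in C$. Hence
$D_A-C\supseteq Y-C=X$.

If some $a\in\dom A\cap C$ had $\scal{a}{e^*}>0$, then $a/\scal{a}{e^*}$ would
lie in $\dom A\cap C_1$. So $e^*\leq0$ on $\dom A\cap C$. The operator $A+N_C$
is monotone and its graph contains $(0,0)$. Therefore
\[
\scal{a}{w^*-e^*}\geq0,\quad\forall(a,w^*)\in\gra(A+N_C);
\]
that is, $(0,e^*)$ is monotonically related to $\gra(A+N_C)$. However, every
element of $(A+N_C)(0)=Z^\perp+N_C(0)$ is nonpositive on $Z\cap C$, whereas
$e^*$ takes the value $1$ at $e_{1,1}+y_0\in Z\cap C$. Thus
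$(0,e^*)\notin\gra(A+N_C)$.
\end{proof}

\subsection{Proof of the characterization}\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Proposition~\ref{p:U} gives (i)$\Rightarrow$(vi).
Propositions~\ref{p:QtoAB} and \ref{p:AB} give (vi)$\Rightarrow$(ii), together
with the assertion about type (FPV). Condition (ii) implies (iii) because
$C\subseteq D_{N_C}$. It implies (iv) because a maximally monotone operator has
nonempty graph.

To see that (ii) implies (v), let $x\in\inte(D_A-D_{\partial f})$ and put
$f_x=f(\cdot-x)$. Then $D_{\partial f_x}=D_{\partial f}+x$, so $A$ and $f_x$
satisfy \eqref{Q}. Hence $A+\partial f_x$ has nonempty graph, which means that
$x\in\dom A-\dom\partial f$. This proves one inclusion in (v), and the other
follows from $\dom A-\dom\partial f\subseteq D_A-D_{\partial f}$.

If (i) fails, apply Theorem~\ref{t:neg}. The cone $C$ violates (iii), and
$f=\iota_{C_1}$ violates both (iv) and (v).
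\end{proof}

Propositions~\ref{p:QtoAB} and \ref{p:AB} show that, in any Banach space,
Yao's question has an affirmative answer for every $A$ with property \eqref{U}.
This property becomes necessary once countably many copies of $A$ are allowed.

\begin{corollary}\label{c:power}
Let $A\colon X\To X^*$ be a maximally monotone linear relation, and let
$\mathbf A\colon\ell^2(X)\To\ell^2(X^*)$ act as $A$ in each coordinate. Then
$\mathbf A$ is a maximally monotone linear relation. Moreover, $A$ has property
\eqref{U} if and only if $\mathbf A+\partial f$ is maximally monotone for every
$f\in\Gamma(\ell^2(X))$ such that $\mathbf A$ and $f$ satisfy \eqref{Q}.
\end{corollary}

\begin{proof}
The function $F_A$ is nonnegative and homogeneous of degree two. Testing with
finitely supported points of $\gra\mathbf A$ shows that
$F_{\mathbf A}(\mathbf x,\mathbf x^*)=\sum_nF_A(x_n,x_n^*)$. If this sum is at
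most $\scal{\mathbf x}{\mathbf x^*}$, then Fact~\ref{f:fitz} puts every
$(x_n,x_n^*)$ in $\gra A$. So the monotone relation $\mathbf A$ is maximal.

Suppose that $A$ has property \eqref{U}. Given $\varepsilon>0$, take $K$ for
$\rho=1$. By homogeneity,
\[
\scal{x}{u^*}\leq\big(\|x\|^2+\|x^*\|^2+F_A(x,x^*)\big)^{1/2}
\big(\varepsilon\|u^*\|+K|u^*|_A\big)
\]
for $(x,x^*)\in\dom F_A$ and $u^*\in X^*$. Apply this in each coordinate, and
use the Cauchy--Schwarz inequality and
$\sum_n|u_n^*|_A^2\leq|\mathbf u^*|_{\mathbf A}^2$. We obtain
\[
\scal{\mathbf x}{\mathbf u^*}\leq(2\rho^2+\rho)^{1/2}
\big(\varepsilon\|\mathbf u^*\|+K|\mathbf u^*|_{\mathbf A}\big),
\quad\forall\mathbf x\in D_{\mathbf A}(\rho).
\]
So $\mathbf A$ has property \eqref{U}, and Propositions~\ref{p:QtoAB} and
\ref{p:AB} apply.

Suppose that $A$ fails \eqref{U}. Then there are $\rho,\varepsilon>0$, unit
vectors $u_n^*\in X^*$ and points $z_n\in D_A(\rho)$ with
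$\scal{z_n}{u_n^*}>\varepsilon+n|u_n^*|_A$. In particular,
$|u_n^*|_A\leq\rho/n$. Define $S\colon\ell^2(X)\to\ell^2$ by
$S\mathbf x=(\scal{x_n}{u_n^*})_n$. Since $(t_nz_n)_n\in D_{\mathbf A}$ for
every $(t_n)\in\ell^2$, we have $S(D_{\mathbf A})=\ell^2$. Hence the closed
affine set $V=\{\mathbf x\mid S\mathbf x=(1/n)_n\}$ satisfies
$D_{\mathbf A}-V=\ell^2(X)$. On the other hand, $(S\mathbf a)_n=o(1/n)$ for
every $\mathbf a\in\dom\mathbf A$. So $\mathbf A+N_V$ has empty graph.
\end{proof}

\subsection{An example and comments}

\begin{example}\label{ex:c0}
Let $X=c_0(I)$, which is isometric to $c_0$. Its unit vectors form a summing
array with $Z=X$ and $M=1$. The relation $A$ of Proposition~\ref{p:A} has
$A0=\{0\}$, so it is a densely defined, single-valued, maximally monotone
linear operator. Choose $\pi\colon\NN\to\NN\times\NN$ taking every value
infinitely often, and set
\[
V=\menge{x\in X}{x_{0,n}=x_{\pi(n)}/n\ \text{for all }n\in\NN}.
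\]
Then $V$ is a nonzero closed subspace and $X=Y\oplus V$. Hence $D_A-V=X$.

If $(x,x^*)\in\gra A$ and $x\in V$, then \eqref{e:thin} gives
$|x_{\pi(n)}|\leq n2^{-n}\|x^*\|$ for all $n$. By the choice of $\pi$, this
forces $x=0$. Therefore
\[
\gra(A+N_V)=\{0\}\times V^\perp,
\]
which is a proper subset of the monotone set $\{0\}\times X^*$. So two
maximally monotone linear relations can satisfy \eqref{Q} and have a nonmaximal
sum.
\end{example}

\begin{remark}
We compare these results with the closest earlier work, and indicate the ideas
borrowed from it.
\begin{itemize}
\item The sum theorems of \cite{Yao,BY} require the second summand to have an
interior domain point. Theorem~\ref{t:main} does not. The hypothesis of the
main theorem of \cite{Yao} implies \eqref{e:AB}, so Proposition~\ref{p:AB} also
recovers that theorem. Facts~\ref{f:slope} and \ref{f:fpv} were already applied
to this problem in \cite{Yao}.

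\item Voisei \cite{Voi} proved that two maximally monotone linear relations
$A,B$ have a maximally monotone sum if $\dom A-\dom B$ is closed.
Example~\ref{ex:c0} shows that $D_A-D_B$ cannot replace $\dom A-\dom B$ in his
theorem. It also shows that the type (NI) hypothesis of \cite{MAS,VZ} cannot be
dropped even for linear relations.

\item In reflexive spaces, equalities such as Theorem~\ref{t:main}(v) hold for
arbitrary maximally monotone operators. They go back to Simons' six set theorem
\cite{Si}; see also \cite{SZ}.

\item The counterexamples in \cite{Yang,Bot} satisfy
$\dom A\cap\inte\dom B\neq\varnothing$. By \cite{BY}, their operator $A$ cannot
be a linear relation.

\item Triangular operators such as those in the rows of \eqref{e:A} have been a
source of nonreflexive counterexamples since Gossez \cite{Gos}. Versions on
$c_0$ and on spaces with suitable bases appear in \cite{BS,BBWY}, and Yang
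\cite{Yang} uses infinitely many weighted triangular blocks. Tying one row of
an array to the limits of the other rows is a classical way of constructing
total non-norming subspaces; see \cite{DJ,Ost}. In \eqref{e:A} we tie both the
primal and the dual coordinates of that row to the limits. This cancels the
negative terms $-\kappa_n\lambda_n^2$ in the pairing and keeps all of $Y$
inside $D_A$.
\end{itemize}
\end{remark}

The second summand in Theorem~\ref{t:neg} need not be linear. This leaves the
following question.

\begin{problem}
In which Banach spaces $X$ is $A+B$ maximally monotone for all maximally
monotone linear relations $A,B\colon X\To X^*$ with $D_A-D_B=X$?
\end{problem}

\end{document}
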